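# Learning Markov Equivalence Classes via Unreliable Independence Query Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery recovers the Markov equivalence class (MEC) of a directed acyclic graph (DAG) from conditional independence tests, and its guarantees usually assume that no test is wrong. Harviainen, Parviainen and Sharma (2026) studied oracles that make up to $k$ errors. Their algorithm for DAGs on $n$ nodes takes time $n^{2k+O(1)}2^{n(k+O(1))}$. They also conjectured that the MEC most easily confused with a given DAG is always one edge away from it.

We give an algorithm that takes time $n^{O(k)}2^n$, where the factor $2^n$ is unavoidable. We also disprove the conjecture. There are DAGs that disagree with another MEC on $O(1)$ tests, although every single-edge change that leaves the MEC alters $\Omega(2^n)$ tests. Moreover, it is NP-hard to tell whether a DAG tolerates at most $2^{n^\varepsilon}$ errors or $\Omega(2^n)$ errors. The companion conjecture for Markov networks is false as well.

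## 1 INTRODUCTION

Causal relations among variables are commonly modeled by directed acyclic graphs (DAGs). Observational data determine such a graph up to its Markov equivalence class (MEC) (Verma and Pearl, 1990), and constraint-based methods find this class by performing conditional independence (CI) tests (Spirtes et al., 2000). These methods are usually analyzed with an oracle that answers every test correctly. With finite data, some answers will be wrong.

Harviainen et al. (2026) therefore allowed the oracle up to $k$ arbitrary errors. For undirected graphs on $n$ nodes, they solved the resulting learning problem in time $n^{2k+O(1)}2^n$. For DAGs, their algorithm guesses the wrong answers and takes time $n^{2k+O(1)}2^{n(k+O(1))}$, so each error costs a further factor $2^n$.

They also asked how many errors a given DAG tolerates. This is governed by its *nearest neighbor*, the other MEC that disagrees with it on the fewest tests. Their Conjecture 2 states that a nearest neighbor is obtained by adding, reversing or removing one edge. Their Conjecture 1 is the analogue for undirected graphs. Both lines of inquiry lead to the following question:

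> *When some CI tests are wrong, which MECs must be examined in order to find the one that fits the answers and to rule out all others?*

We show that small modifications of the graph do not suffice. The nearest neighbor can differ from the given DAG in a linear number of adjacencies, and its distance is NP-hard to approximate even very roughly. Nevertheless, we solve the learning problem in time $n^{O(k)}2^n$. Each error thus costs only a polynomial factor, as it does for undirected graphs.

Our starting point is the work of Zhang, Shiragur and Uhler (2024) on membership testing with an exact oracle. They observed that all proper submodels of an MEC can be excluded by examining only one-edge deletions, which are indexed by undirected cliques. We use this idea to avoid listing the MECs that fit an unreliable oracle, of which there can be $(k+1)^{n-2k}$. We prove that only $n^{O(k)}$ of them are maximal in a suitable sense. One-edge deletions from these then reveal whether any other exists.

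**Organization.** Section 2 collects definitions and known facts. Section 3 states the results and outlines the techniques. Section 4 contains the counterexample and the hardness result, and Section 5 contains the algorithm. Section 6 treats undirected graphs, and Section 7 lists open questions.

### 1.1 Related Works

With an exact oracle, the number of tests needed is governed by the size $s$ of the largest undirected clique of the essential graph. Membership testing needs $\exp(\Omega(s))$ tests and can be done with $2^s\,\mathrm{poly}(n)$ (Zhang et al., 2024). Learning can be done with $n^{O(s)}$ tests (Franquesa Monés et al., 2026).

When answers conflict, one can search for the graph that violates the fewest of them, using answer set programming (Hyttinen et al., 2014) or integer programming (Kook and Mogensen, 2026). Faller and Janzing (2025) studied error correction through redundant tests, and Wahl and Runge (2025) compared graphs by counting disagreeing tests. To our knowledge, the bounds of Harviainen et al. (2026) are the best known in terms of $k$. They supported their conjectures with results on chains and with experiments on five nodes.

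Our counterexample concerns DAGs with a prescribed moral graph. Verma and Pearl (1993) proved that deciding whether such a DAG exists is NP-complete. We need a different construction, in which all such DAGs can be described.

## 2 PRELIMINARIES

### 2.1 Graph Definitions

DAGs have node set $[n]=\{1,\dots,n\}$. We write $\mathrm{pa}_G(v)$ for the parents of $v$ in $G$, and call $\{v\}\cup\mathrm{pa}_G(v)$ the *family* of $v$. The *skeleton* of $G$ forgets all edge directions. The *moral graph* $G^m$ joins two nodes whenever they lie in a common family. An *unshielded triple* is a path $a-x-b$ whose *ends* $a,b$ are nonadjacent. It is a *v-structure* if $a\to x\gets b$.

A *walk* may repeat nodes and edges, and its length is its number of edges. An interior occurrence of a node is a *collider* if both incident edges of the walk point into it, and a *non-collider* otherwise.

### 2.2 D-Separation and Conditional Independence

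A *test* $t=(a,b\mid S)$ consists of an unordered pair of distinct nodes and a set $S\subseteq[n]\setminus\{a,b\}$. A walk is *active* given $S$ if its colliders are in $S$ and its non-colliders are not. The set $S$ *d-separates* $a$ and $b$, or is a *separator* of them, if no walk between them is active given $S$. This agrees with the usual definition by paths (Studený, 1998).

Let $I(G)$ be the set of tests that are d-separations in $G$. Let $\mathrm{An}_G(t)$ consist of $\{a,b\}\cup S$ and all ancestors of this set. We use three known facts.

- **(F1)** We have $t\in I(G)$ if and only if $S$ separates $a$ from $b$ in the moral graph of $G[\mathrm{An}_G(t)]$. In particular, separation in the moral graph of any larger induced subgraph implies $t\in I(G)$ (Lauritzen, 1996).
- **(F2)** Suppose that $u$ is neither a parent nor a descendant of $v$. Then every set $S\subseteq[n]\setminus\{u,v\}$ that contains $\mathrm{pa}_G(v)$ and no descendant of $v$ is a separator of $u$ and $v$ (Lauritzen, 1996).
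- **(F3)** Given sets $A$ and $B$, the separators $S$ of two nodes with $A\subseteq S\subseteq B$ can be listed with polynomial delay (van der Zander et al., 2019).

**Unreliable Oracles.** We identify an oracle with the set $Q$ of tests that it declares independent. The *errors* of $Q$ with respect to $G$ are the tests in $Q\,\triangle\,I(G)$, and $\mathrm{dist}(G,Q)$ is their number. Likewise, $\mathrm{dist}(G,H)=|I(G)\,\triangle\,I(H)|$.

### 2.3 Markov Equivalence Classes

The MEC $[G]$ consists of the DAGs $H$ with $I(H)=I(G)$. We write $H\le G$ if $I(G)\subseteq I(H)$. The *essential graph* of $[G]$ directs exactly those edges that have the same direction throughout $[G]$. The parents and the undirected neighbors of $v$ in this graph are $\mathrm{pa}_{[G]}(v)$ and $\mathrm{adj}_{[G]}(v)$. An *undirected clique* is a possibly empty clique of its undirected edges.

- **(F4)** Two DAGs are equivalent if and only if they have the same skeleton and v-structures. Two nodes have a separator if and only if they are nonadjacent. If $S$ is a separator of the ends of an unshielded triple, then the triple is a v-structure if and only if its middle node is not in $S$ (Verma and Pearl, 1990).
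- **(F5)** In polynomial time one can extend a partially directed graph to a DAG with no additional v-structures, whenever this is possible (Dor and Tarsi, 1992). Essential graphs can also be computed in polynomial time (Chickering, 2002).
- **(F6)** Suppose that $G\le G^*$ and that the skeleton of $G$ is a proper subgraph of that of $G^*$. Then there are a DAG $G'\in[G^*]$ and an edge $u\to v$ of $G'$ whose deletion gives a DAG $H$ with $G\le H\le G^*$. Moreover, $\mathrm{pa}_{G'}(v)=\mathrm{pa}_{[G^*]}(v)\cup C$ for an undirected clique $C\subseteq\mathrm{adj}_{[G^*]}(v)$.

Fact (F6) combines Proposition 9 and Lemma 10 of Zhang et al. (2024). It rests on the proof of Meek's conjecture by Chickering (2002).

## 3 MAIN RESULTS

We study the following problem of Harviainen et al. (2026).

**Learning Problem.** Given an oracle $Q$ and an integer $k\ge1$, call a DAG $G$ a *solution* if $\mathrm{dist}(G,Q)\le k$. Decide whether the solutions form no MEC, exactly one MEC or several MECs. In the second case, output a solution.

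Define
$$\delta(G)=\min_{H\notin[G]}\mathrm{dist}(G,H).$$
The class $[G]$ is determined under every pattern of at most $k$ errors exactly when $\delta(G)\ge 2k+1$. Our first result is a lower bound on how far from $G$ one must look to find $\delta(G)$.

**Theorem 1.** *There is a constant $C_0$ such that, for all integers $r\ge1$ and $n\ge C_0r$, some DAG $G$ on $n$ nodes with in-degree at most two satisfies the following.*

1. *$\delta(G)\le 2^{C_0r}$.*
2. *Every DAG $H\notin[G]$ whose skeleton differs from that of $G$ in at most $r$ pairs has $\mathrm{dist}(G,H)\ge 2^{n-11}$.*

Taking $r=1$ and $n$ large disproves Conjecture 2 of Harviainen et al. (2026), even if the edge may be changed in any member of $[G]$. Taking $r=\lfloor n/(2C_0)\rfloor$ shows that a linear number of changes can be necessary.

Harviainen et al. also sought a graph parameter that controls $\delta(G)$. Unless $\mathrm P=\mathrm{NP}$, nothing computable in polynomial time gives even a rough estimate.

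**Theorem 2.** *Fix $0<\varepsilon<1$. Given a DAG $G$ on $n$ nodes with in-degree at most two, it is NP-hard to distinguish $\delta(G)\le2^{n^\varepsilon}$ from $\delta(G)\ge2^{n-11}$.*

Our upper bound applies to every oracle.

**Theorem 3.** *The learning problem can be solved deterministically in time $n^{O(k)}2^n$. If solutions exist, the algorithm finds every MEC closest to $Q$. If they form several MECs, it exhibits at least two.*

The factor $2^n$ is necessary, since all $\binom n2 2^{n-2}$ tests may have to be queried even for $k=1$ (Harviainen et al., 2026). The running time is $2^{O(n)}$ whenever $k=O(n/\log n)$, whereas the previous bound gives this only for constant $k$. Running the algorithm on $Q=I(G)$ with $k=1,2,\dots$ finds a nearest neighbor of $G$ in time $n^{O(\delta(G))}2^n$.

### 3.1 Overview of Techniques

**Lower Bound.** Zhang et al. (2024, Lemma 7) hide the difference between two DAGs by forcing every distinguishing test to meet a large undirected clique in a prescribed set. A clique cannot serve here, because deleting one of its edges already gives a close neighbor.

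We instead force every distinguishing test to avoid a long directed path of common descendants. Such a path hides any change that preserves the moral graph. In contrast, every change to a moral graph of bounded degree affects $\Omega(2^n)$ tests. It then remains to build a moral graph whose DAGs correspond to the Hamiltonian paths of a given digraph.

**Upper Bound.** The clique construction shows that there can be too many solutions to list. Order the nodes so that $k$ fixed disjoint pairs are each consecutive, and delete these $k$ edges from the complete DAG. The only separator of each pair is the set of its predecessors. Distributing the other nodes among the $k+1$ gaps gives $(k+1)^{n-2k}$ MECs at distance $k$ from $Q=\varnothing$.

In this example, nothing in $Q$ supports the deletions. We show that once a true answer in $Q$ contradicts adding an edge, that answer essentially determines the v-structures over the missing edge. A solution in which every missing edge has such support can be described, relative to $Q$, in $O(k\log n)$ bits. Every other solution lies below one of these, and (F6) reduces the search for it to one-edge deletions.

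### 3.2 Lost Tests and Saturated Solutions

**Definition 4 (Lost Test).** Let $u,v$ be nonadjacent in $G$, with $u$ not a descendant of $v$. Let $G^+$ be the DAG obtained by adding $u\to v$, so that $I(G^+)\subseteq I(G)$. The tests in
$$L=I(G)\setminus I(G^+)$$
are *lost*. The *length* of a lost test is the length of its shortest active walk in $G^+$. We write $Z$ for the set of nodes other than $v$ that are neither parents nor descendants of $v$ in $G$.

Note that $u\in Z$. By (F2), the sets $\mathrm{pa}_G(v)$ and $\mathrm{pa}_G(v)\cup\{z\}$, for $z\in Z\setminus\{u\}$, are separators of $u$ and $v$. Hence
$$u\text{ and }v\text{ have at least }|Z|\ge1\text{ separators in }G,\text{ and each gives a lost test.}\tag{1}$$

**Definition 5 (Saturated Solution).** A solution $G$ is *saturated* if $L\cap Q\ne\varnothing$ for every choice of $u,v$ in Definition 4.

## 4 LOWER BOUND

We prove Theorems 1 and 2 from three lemmas. The first adapts a counting argument that Harviainen et al. (2026) gave for undirected graphs.

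**Lemma 6.** *If $G^m$ has maximum degree at most $\Delta$ and $H^m\ne G^m$, then $\mathrm{dist}(G,H)\ge2^{n-\Delta-3}$.*

*Proof.* Suppose first that some nodes $a,b$ are adjacent in $H^m$ but not in $G^m$. In $H$, they are adjacent or have a common child $x$. Consider the sets $S\subseteq[n]\setminus\{a,b\}$ that contain the neighbors of $a$ in $G^m$, and also $x$ in the second case. There are at least $2^{n-\Delta-3}$ of them. Each is a separator in $G$ by (F1), and none is a separator in $H$.

If there is no such pair, then $H^m$ is a proper subgraph of $G^m$. Its maximum degree is at most $\Delta$, so the argument applies with $G$ and $H$ exchanged. ∎

We say that a DAG has *core* $K$ and *tail* $z\to y_1\to\dots\to y_\ell$ if it is obtained by attaching this path of new nodes $y_i$ to a DAG on $K$ whose only sink is $z$. Harviainen et al. (2026) used such a path after a single v-structure. The next lemma gives the general form of their example.

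**Lemma 7.** *If $G$ and $H$ have the same core $K$, the same tail and the same moral graph, then every test on which they disagree involves only nodes of $K$. In particular, $\mathrm{dist}(G,H)\le4^{|K|}$.*

*Proof.* Suppose that $t$ involves some $y_i$, and take $i$ maximal. Then $\mathrm{An}_G(t)=\mathrm{An}_H(t)=K\cup\{y_1,\dots,y_i\}$. Every omitted node has one parent, so both induced DAGs have as their moral graph the restriction of $G^m=H^m$. They agree on $t$ by (F1). Finally, there are at most $\binom{|K|}2 2^{|K|-2}\le4^{|K|}$ tests within $K$. ∎

The third lemma is proved in Appendix A. We regard a path as a set of arcs.

**Lemma 8.** *Let $\Gamma$ be a loopless digraph with in- and out-degrees at most three. Suppose that no arc enters $\sigma$, no arc leaves $\tau\neq\sigma$, and $\Gamma$ has a Hamiltonian path from $\sigma$ to $\tau$. There is $c=O(|V(\Gamma)|)$ with the following property. For every $n\ge c$, there are a graph $M$ on $n$ nodes with maximum degree at most eight and, for each Hamiltonian $\sigma$–$\tau$ path $\pi$, a DAG $G_\pi$ computable in polynomial time, such that:*

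1. *all $G_\pi$ have in-degree at most two, moral graph $M$, the same core of size $c$, and the same tail;*
2. *every DAG with moral graph $M$ is equivalent to some $G_\pi$;*
3. *the skeletons of $G_\pi$ and $G_{\pi'}$ differ in $2|\pi\,\triangle\,\pi'|$ pairs.*

*Proof of Theorems 1 and 2.* Let $\Gamma_0$ be a loopless digraph on $[N]$, $N\ge2$, with in- and out-degrees at most two, in which no arc enters $1$ or leaves $N$. It is NP-hard to decide whether $\Gamma_0$ has a Hamiltonian path from $1$ to $N$. Indeed, the Hamiltonian cycle problem is NP-complete under this degree bound (Plesník, 1979), and one can split a vertex into a source and a sink.

We plant one additional path, in the manner of Papadimitriou and Steiglitz (1977). Let $\Gamma$ have vertices $\sigma,\tau$ and $i^1,i^2,i^3$ for $i\in[N]$, with the following arcs:

- $i^1\rightleftarrows i^2\rightleftarrows i^3$ for each $i$;
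- $\sigma\to1^1$, $\;N^3\to\tau$, and $i^3\to(i+1)^1$ for $i<N$;
- $\sigma\to1^3$, $\;N^1\to\tau$, and $i^1\to j^3$ for each arc $(i,j)$ of $\Gamma_0$.

All in- and out-degrees are at most three. A Hamiltonian $\sigma$–$\tau$ path crosses each triple consecutively, as $i^1i^2i^3$ or as $i^3i^2i^1$. An arc between triples that leaves at superscript $3$ enters at superscript $1$, and conversely. Thus all triples are crossed in the same direction.

The first direction gives exactly one path $\pi_0$. The paths in the second direction correspond to the Hamiltonian paths of $\Gamma_0$ from $1$ to $N$, and they share no arc with $\pi_0$.

Apply Lemma 8 and let $G=G_{\pi_0}$, so that $c=O(N)$. By Lemmas 6–8, every DAG $H\notin[G]$ satisfies one of the following:

- $H^m\ne M$, and $\mathrm{dist}(G,H)\ge2^{n-11}$;
- $H\in[G_\pi]$ for some $\pi\ne\pi_0$. Then $\mathrm{dist}(G,H)\le4^c$, and the two skeletons differ in $4(3N+1)$ pairs.

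The second case occurs if and only if $\Gamma_0$ has the required Hamiltonian path. For Theorem 1, let $\Gamma_0$ be a directed path on $N=r+1$ vertices. For Theorem 2, take $n=\lceil(2c)^{1/\varepsilon}\rceil$, which is polynomial in $N$ and satisfies $4^c\le2^{n^\varepsilon}$. ∎

## 5 UPPER BOUND

We first state the algorithm. Its two subroutines are given by Proposition 11 and Lemma 12. The proofs of Lemmas 9, 10 and 12 are in Appendix B.

**Algorithm 1: Learning with at most $k$ errors.**

1. Query all tests and store $Q$.
2. Compute the list of Proposition 11. Keep those of its members that are solutions.
3. For each $G^*$ kept in line 2, each node $v$ and each undirected clique $C\subseteq\mathrm{adj}_{[G^*]}(v)$:
   - Find $G'\in[G^*]$ with $\mathrm{pa}_{G'}(v)=\mathrm{pa}_{[G^*]}(v)\cup C$, if there is one.
   - For each $u\in\mathrm{pa}_{G'}(v)$, let $H$ be $G'$ without $u\to v$. Keep $H$ if $|I(H)\setminus I(G')|\le k$ and $H$ is a solution.
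4. Return the kept DAGs, and report whether they form zero, one or several MECs.

### 5.1 Saturated Solutions Have Short Descriptions

The next two lemmas use the notation of Definition 4. The first says that a long lost test gives many shorter ones. For a walk $\omega$ from $a$ to $b$ in $G^+$, let $J(\omega)$ be the set of nodes outside $Z\cup\{a,b\}$ that occur on $\omega$ as non-colliders.

**Lemma 9.** *Let $(a,b\mid S)$ be lost, and let $\omega$ be a walk from $a$ to $b$ in $G^+$ that is active given $S$.*

1. *For each $w\in J(\omega)$, one of $(a,w\mid S)$ and $(w,b\mid S)$ is lost and has length less than that of $\omega$.*
2. *If $\omega$ is a shortest such walk, then its length is at most $4(|J(\omega)|+|Z|)+2$.*

Now let $x$ be a common neighbor of $u$ and $v$. If $v\to x$, then $u\to x$, because $u$ is not a descendant of $v$. Hence $u-x-v$ is a v-structure if and only if $v\to x$. The second lemma shows that a single lost test almost determines these directions.

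**Lemma 10.** *Let $(a,b\mid S)$ be lost. There is a set $P\subseteq\mathrm{pa}_G(v)$ with $|P|\le1$ such that every common neighbor $x$ of $u$ and $v$ satisfies the following in $G$.*

1. *If $x\to v$ and $x\notin S$, then $x$ is an end of a v-structure whose middle node is in $Z$.*
2. *If $v\to x$ and $x\in S$, then $P=\{p\}$ for a node $p\neq x$ that is not adjacent to $x$.*

The edge between $x$ and $v$ is therefore directed by the first applicable rule below.

- **(R1)** If $x$ is an end of a v-structure with middle node in $Z$, then $x\to v$. This holds because $Z$ contains no descendant of $v$.
- **(R2)** If $P=\{p\}$ and $p-v-x$ is an unshielded triple, then $x\to v$ exactly when this triple is a v-structure.
- **(R3)** Otherwise, $x\to v$ exactly when $x\in S$.

Apart from $S$, $Z$, $P$ and the skeleton, these rules use only v-structures that have $x$ as an end.

**Proposition 11.** *In time $n^{O(k)}2^n$, one can compute a list of $n^{O(k)}$ DAGs that contains a member of $[G]$ for every saturated solution $G$.*

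*Proof.* If $k>n^2$, we list all DAGs. Assume that $k\le n^2$, and fix a saturated solution $G$. We describe a procedure that recovers $[G]$ from $Q$ and an advice string of $O(k)$ words, each of $O(\log n)$ bits. The procedure takes time $2^n\mathrm{poly}(n)$. Running it on all advice strings, and discarding the runs that fail, proves the proposition.

*Step 1: the skeleton.* Call a pair $\{a,b\}$ *corrupt* if some test $(a,b\mid S)$ is an error. Let $W$ be the union of the corrupt pairs, so that $|W|\le2k$. The advice lists the corrupt pairs, says which of them are adjacent in $G$, and gives the restriction to $W$ of a topological order of $G$.

For every other pair, $Q$ shows whether it is adjacent, and supplies a separator if it is not. By (F4), we now know the skeleton and all v-structures that have an end outside $W$. The order on $W$ gives all v-structures contained in $W$.

*Step 2: corrupt pairs with a reported separator.* Suppose that $Q$ reports at least one true separator of a corrupt pair. The advice gives the position of the first true separator among the reported ones, in lexicographic order. This position is at most $k+1$. By (F4), the separator determines the v-structures with these two ends.

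*Step 3: hidden pairs.* Call the remaining nonadjacent corrupt pairs *hidden*. Every separator of a hidden pair gives an error. We process these pairs one at a time and maintain a set $Q'$, initially $Q$, with
$$Q\subseteq Q'\subseteq Q\cup I(G).$$

Let $\{u,v\}$ be the next hidden pair, with $u$ before $v$ in the order on $W$, and use the notation of Definition 4. Since $G$ is saturated, $L\cap Q'$ is nonempty. Choose $(a,b\mid S_0)\in L\cap Q'$ of minimum length, and a shortest active walk $\omega$ for it in $G^+$.

Let $F$ be the set of tests $(a,b\mid S)$ for which $S$ and $S_0$ contain the same nodes of $\omega$. The walk $\omega$ is active for every test in $F$, so $F\cap I(G)\subseteq L$. Let $(a,b\mid S)$ be the lexicographically first member of $F\cap Q'$ that lies in $I(G)$. It exists and is lost. Its position in $F\cap Q'$ is at most $k+1$, because $|Q'\setminus I(G)|\le k$.

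Lemma 9(1), applied to this test and $\omega$, gives $|J(\omega)|$ distinct lost tests that are shorter than $\omega$. By the choice of $\omega$, none of them is in $Q'$.

The advice for $\{u,v\}$ consists of:

- the set $Z$, and the set $P$ that Lemma 10 gives for $(a,b\mid S)$;
- the walk $\omega$, with its nodes in $S_0$ marked;
- the position of $(a,b\mid S)$ in $F\cap Q'$;
- the pairs of nodes of the $|J(\omega)|$ shorter tests.

The procedure scans $Q'$ to recover $S$. It applies (R1)–(R3) to each common neighbor $x\notin W$ of $u$ and $v$, which is possible by Step 1. Common neighbors in $W$ were settled in Step 1. It then adds the $|J(\omega)|$ shorter tests to $Q'$.

*Length of the advice.* Steps 1 and 2 use $O(k)$ words. By Lemma 9(2), each hidden pair uses $O(|J(\omega)|+|Z|)$ words. By (1), the numbers $|Z|$ sum to at most $k$ over the hidden pairs. The numbers $|J(\omega)|$ also sum to at most $k$, because the tests added to $Q'$ are distinct members of $I(G)\setminus Q$.

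The procedure now knows the skeleton and all v-structures of $G$. By (F4) and (F5), it can output a member of $[G]$. ∎

### 5.2 One-Edge Deletions Decide Uniqueness

Line 3 of Algorithm 1 may examine exponentially many deletions. The following lemma lets us check each one without scanning $Q$.

**Lemma 12.** *Given $G,u,v$ as in Definition 4, one can either list $L$ or conclude that $|L|>k$, in time $n^{O(k)}$.*

*Proof of Theorem 3.* Every DAG kept by Algorithm 1 is a solution.

Let $G$ be any solution. If it is not saturated, we can add an edge whose lost tests all lie outside $Q$. This removes at least one error, by (1), and creates none. In particular, every solution closest to $Q$ is saturated, so line 2 keeps a member of its class. Adding such edges for as long as possible gives a saturated solution $G^*$ with
$$I(G)\cap Q\subseteq I(G^*)\subseteq I(G).\tag{2}$$
Line 2 keeps a member of $[G^*]$. Thus some DAG is kept whenever a solution exists.

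It remains to show that if no member of $[G]$ is kept, then at least two classes are kept. In this case $G$ is a proper subgraph of $G^*$. By (F6), deleting an edge $u\to v$ from some $G''\in[G^*]$ gives a DAG $H''$ with
$$I(G^*)\subseteq I(H'')\subseteq I(G).$$
By (2), every error with respect to $H''$ is an error with respect to $G$, so $H''$ is a solution. Also, $I(H'')\setminus I(G^*)\subseteq I(G)\setminus Q$ has at most $k$ elements.

By the second part of (F6), line 3 finds some $G'\in[G^*]$ with $\mathrm{pa}_{G'}(v)=\mathrm{pa}_{G''}(v)$. Let $H$ be $G'$ without $u\to v$. The DAGs $H$ and $H''$ have the same skeleton. They also share a separator for each nonadjacent pair: take $\mathrm{pa}_{G'}(v)\setminus\{u\}$ for $\{u,v\}$, and a separator in $G^*$ for any other pair. By (F4), $H\in[H'']$. Hence $H$ is kept, and $H\notin[G^*]$, as required.

We finally bound the running time. Line 2 takes time $n^{O(k)}2^n$, since each candidate is compared with $Q$ in time $2^n\mathrm{poly}(n)$. For each $G^*$, line 3 examines at most $n2^n$ choices of $(v,C)$. To find $G'$, we direct the edges at $v$ in the essential graph as prescribed, apply (F5), and check equivalence. For each deletion, Lemma 12 either rejects it or lists $L=I(H)\setminus I(G')$. In the latter case, $|L|$ table lookups give
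$$\mathrm{dist}(H,Q)=\mathrm{dist}(G^*,Q)+|L\setminus Q|-|L\cap Q|.$$
The total time is $n^{O(k)}2^n$. ∎

## 6 MARKOV NETWORKS

For an undirected graph $G$, let $I(G)$ consist of the tests $(a,b\mid S)$ for which every path from $a$ to $b$ meets $S$, and define $\mathrm{dist}$ as before. Conjecture 1 of Harviainen et al. (2026) states that a nearest neighbor of $G$ is obtained by adding or removing one edge. This fails by an unbounded factor.

**Theorem 13.** *For every $\lambda\ge1$, there are undirected graphs $G\ne H$ on some number $n$ of nodes such that $\mathrm{dist}(G,H)\le(2\lambda+1)2^n$, while adding or removing any one edge of $G$ gives a graph at distance at least $\lambda^22^n/8$ from $G$.*

*Proof.* Let $U\subseteq[n]$ be uniformly random, and think of it as the complement of the conditioning set. Then $2^{-n}\mathrm{dist}(G,H)$ is the expected number of pairs in $U$ that are connected in exactly one of $G[U]$ and $H[U]$. Call this number the *cost* of $H$.

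Choose an integer $g$ with $(3/2)^g\ge2^7\lambda^2$. Let $B$ be a $4$-regular graph of girth greater than $2g+2$, which exists by Erdős and Sachs (1963). Fix a node $p_0$ of $B$. Let $\chi$ be the expected size of its component in $B[U]$, where the component of a node outside $U$ is empty. There are at least $3^g$ nodes at distance $g$ from $p_0$, so $\chi\ge3^g2^{-g-1}\ge\lambda$. Choose an integer $h\ge0$ with $\lambda\le\chi2^{-h}<2\lambda$.

Let $G$ consist of two copies of $B$ joined by a path $p_0,p_1,\dots,p_{2h+3}$, where $p_{2h+3}$ is the copy of $p_0$. For $0\le i\le2h+2$, let $f(i)$ be the expected size of the component of $p_i$ within $U\cap(V(B)\cup\{p_1,\dots,p_i\})$. Then $f(0)=\chi$ and $f(i)=(1+f(i-1))/2$, so
$$\chi2^{-i}\le f(i)\le1+\chi2^{-i}.$$

Obtain $H$ by exchanging the labels $p_{h+1}$ and $p_{h+2}$. If both or neither are in $U$, no component changes. If exactly one is in $U$, it is attached to the left side in one graph and to the right side in the other. This changes $2f(h)$ pairs in expectation. Hence $H$ has cost $f(h)\le2\lambda+1$.

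Now add or remove an edge $uv$. Let $G_0$ be $G$ without $uv$, and let $C_x$ be the component of $x$ in $G_0[U]$. The cost is
$$\mathbb E\big[\,|C_u|\,|C_v|\,\mathbf 1\{C_u\ne C_v\}\big].$$

Suppose that $u=p_i$ and $v=p_j$ with $1\le i<j\le2h+2$. These nodes are disconnected in $G_0[U]$ always if $j=i+1$, and whenever $p_{i+1}\notin U$ otherwise. By independence, the cost is at least
$$\tfrac12f(i)f(2h+3-j)\ge\tfrac12\chi^22^{-2h-2}\ge\lambda^2/8.$$

Otherwise we may assume that $u$ lies in $B$. Let $R$ consist of $v$ and its neighbors in $G_0$, so that $|R|\le6$ and $u\notin R$. With probability at least $2^{-6}$ we have $U\cap R=\{v\}$, and then $C_v=\{v\}$.

The ball of radius $g$ about $u$ in $B$ is a tree with four branches. The set $R$ meets at most one branch, since otherwise $G$ would contain a cycle of length at most $2g+2$. Three branches that avoid $R$ contain $3^g$ nodes at depth $g$. The tree path from $u$ to each of them lies in $U$ with probability $2^{-g-1}$, independently of $U\cap R$. The cost is therefore at least $2^{-7}(3/2)^g\ge\lambda^2$. ∎

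## 7 DISCUSSION

One-edge changes play a limited but useful role when tests can be wrong. By (F6), a closest proper submodel of an MEC is always one deletion away. Theorem 1 shows that this fails once incomparable models are allowed. Our algorithm handles incomparable solutions through their short descriptions, and uses one-edge deletions only for submodels.

Several questions remain open. We have not shown that the factor $n^{O(k)}$ in Theorem 3 is necessary, and a bound of the form $f(k)\,\mathrm{poly}(n)\,2^n$ may be possible. Weighted errors would better reflect the varying power of statistical tests. Extending the algorithm to graphs with latent variables would require a substitute for (F6).

## A OMITTED PROOFS OF LOWER BOUND

### A.1 Proof of Lemma 8

**The graph $M$.** A *block* is a tree consisting of a center and at least two legs of length two. The tips of the legs are its *ports*.

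For each vertex $i$ of $\Gamma$, create a block $B_i$ with a port $w_e$ for each arc $e$ entering $i$. If $i\ne\tau$, give it two further ports $u_i,v_i$, joined by an edge of $M$. Give $B_\tau$ one further port, called an *output*. For each arc $e=(i,j)$, add the edges $u_iw_e$ and $v_iw_e$.

To *cap* an edge $pp'$ means to create a new block with two ports, an *input* and an *output*, and to join the input to $p$ and $p'$. We continue as follows.

1. Cap each edge $u_iw_e$ and each edge $v_iw_e$.
2. While at least two outputs are unused, join two unused outputs by an edge, mark them used, and cap this edge.

Each round of the second step reduces the number of unused outputs by one. Let $z$ be the one that remains. The nodes created so far form the core, which has size $c=O(|V(\Gamma)|)$. Attach to $z$ a path of $n-c$ new nodes, and count this path as part of the tree of the block containing $z$. This completes $M$.

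The nodes $u_i$ and $v_i$ have degree at most $2+2\cdot3=8$, and all other nodes have degree at most five. No tree edge of a block lies in a triangle.

**The DAGs $G_\pi$.** Choose roots and parents as follows.

- Root $B_\sigma$ at its center.
- For each arc $e=(i,j)\in\pi$, root $B_j$ at $w_e$ and give $w_e$ the parents $u_i,v_i$.
- Root each capping block at its input, and give the input the two ends of the capped edge as parents.

Direct all tree edges away from the roots, and add no other edges.

This graph is acyclic: order the blocks $B_i$ along $\pi$, followed by the capping blocks in order of creation. Its in-degree is at most two, and each family is a clique of $M$. The edge $u_iv_i$ lies in the family of $w_e$, where $e$ is the arc of $\pi$ leaving $i$. Every other non-tree edge lies in the family of an input. Thus $G_\pi^m=M$.

Every core node other than $z$ has a child in the core, which proves (1). The only skeleton edges that depend on $\pi$ are $u_iw_e$ and $v_iw_e$ for $e=(i,j)\in\pi$. This proves (3).

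**There are no other classes.** Let $D$ be a DAG with $D^m=M$. Its families are cliques of $M$, and together they cover the edges of $M$.

A tree edge lies in no triangle. It is therefore an edge of $D$, and its head has no other parent. The tree edges of a block thus have distinct heads, so they are directed away from a single root. Only this root can be the head of a non-tree edge. By acyclicity, its parents lie outside the block.

In particular, $u_i$ and $v_i$ are nonadjacent in $D$, so they have a common child. Their common neighbors in $M$ are the ports $w_e$ for arcs $e$ leaving $i$. For each $i\ne\tau$, choose an arc $e=(i,j)$ for which $w_e$ is a common child. Then $w_e$ is the root of $B_j$. It has no third parent, because none of its other neighbors is adjacent to both $u_i$ and $v_i$.

Each block has one root, so the chosen arcs have distinct heads. They contain no cycle, because for each chosen arc $(i,j)$ the root of $B_i$ is a proper ancestor of the root of $B_j$. They therefore form disjoint paths, each of which can end only at $\tau$. As no arc enters $\sigma$, they form a Hamiltonian $\sigma$–$\tau$ path $\pi$.

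We now treat the capping blocks in order of creation. Suppose that every earlier block other than $B_\sigma$ has the same root, with the same parents, as in $G_\pi$. Let $x$ be the next input, capping $pp'$. The edges $xp$ and $xp'$ lie in no triangle other than $xpp'$. Hence only the families of $x$, $p$ and $p'$ can cover them.

Consider the last of these three nodes in a topological order of $D$, and suppose that it is $p$. Then $xp$ can be covered only by $x\to p$, so $p$ is the root of an earlier block. By the inductive hypothesis, this block must be $B_\sigma$. But the root of $B_\sigma$ is an ancestor of every other node in the earlier blocks, including $p'$, so it is not last. The same argument excludes $p'$. Hence $x$ is last, which forces $p\to x\gets p'$. Thus $x$ is the root of its block and has exactly these parents.

Finally, the root of $B_\sigma$ is an ancestor of all other nodes, so it has no parent. Therefore $D$ differs from $G_\pi$ only in the choice of this root. That choice affects neither the skeleton nor the v-structures, which proves (2). ∎

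## B OMITTED PROOFS OF UPPER BOUND

### B.1 Proof of Lemma 9

(1) Let $t=(a,b\mid S)$ and $w\in J(\omega)$, so that $w\notin S$. Starting from a non-collider occurrence of $w$, follow $\omega$ along outgoing edges until a collider or an endpoint is reached. This shows that $w\in\mathrm{An}_{G^+}(t)$.

We claim that $w\in\mathrm{An}_G(t)$. Otherwise the directed path just found uses $u\to v$. Then $v\in\mathrm{An}_G(t)$, and $w$ is $u$ or an ancestor of $u$ in $G$. The first statement shows that $w$ is not a parent of $v$ in $G$. The second shows that $w$ is neither $v$ nor a descendant of $v$. Thus $w\in Z$, a contradiction.

By (F1), $S$ separates $a$ from $b$ in the moral graph of $G[\mathrm{An}_G(t)]$. It therefore separates $w$ from at least one of $a$ and $b$ in that graph. By (F1) again, $(a,w\mid S)$ or $(w,b\mid S)$ lies in $I(G)$. In $G^+$, each of these tests has an active walk that is a proper part of $\omega$.

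(2) On a shortest active walk, $a$ and $b$ occur only at the ends. Suppose that some node $w\notin S$ occurs three times. Cutting out the part between two of these occurrences gives a shorter active walk, unless it makes $w$ a collider.

If the cut between the first and second occurrences fails, then the edge after the second occurrence points into $w$. If the cut between the second and third fails, then so does the edge before the second occurrence. The second occurrence is then a collider, contrary to $w\notin S$.

Thus there are at most $2(|J(\omega)|+|Z|)$ non-collider occurrences. No two colliders are consecutive, so the number of collider occurrences exceeds this bound by at most one. The length of $\omega$ is its number of interior occurrences plus one, which gives the claim. ∎

### B.2 Proof of Lemma 10

Among the walks between $a$ and $b$ in $G^+$ that are active given $S$, choose $\omega$ to use the edge $u\to v$ as few times as possible. It uses this edge at least once, because the test is in $I(G)$. Fix one use, and read $\omega$ in the direction in which this use goes from $u$ to $v$. Let
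$$q_\ell\to\dots\to q_0=u\to v$$
be the longest directed part of $\omega$ that ends with this use. No $q_i$ is in $S$. Either $\omega$ starts at this occurrence of $q_\ell$, or the preceding edge points away from $q_\ell$.

No $q_i$ is a parent of $v$ in $G$, since the shortcut $q_i\to v$ would save a use of $u\to v$. Each $q_i$ is $u$ or an ancestor of $u$, so it is neither $v$ nor a descendant of $v$. Hence every $q_i$ is in $Z$.

If $\omega$ continues as $u\to v\gets p$ with $p\ne u$, let $P=\{p\}$. Otherwise let $P=\varnothing$. Each replacement below gives an active walk with fewer uses of $u\to v$, and hence a contradiction.

(1) Let $x\to v$ and $x\notin S$, so that $x$ is none of the $q_i$. Suppose that $x$ is not an end of any v-structure with middle node in $Z$.

If $q_i\to x$ for some $i$, replace $q_i\to\dots\to v$ by $q_i\to x\to v$.

Otherwise $x\to q_0$, since $x$ is adjacent to $u$. If $x\to q_i$ with $i<\ell$, then $x\to q_i\gets q_{i+1}$ is not a v-structure. So $x$ is adjacent to $q_{i+1}$, and therefore $x\to q_{i+1}$. By induction, $x\to q_\ell$. Replace $q_\ell\to\dots\to v$ by $q_\ell\gets x\to v$. The occurrence of $q_\ell$ remains an endpoint or a non-collider, so the walk stays active.

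(2) Let $v\to x$ and $x\in S$, and recall that $u\to x$. There are three cases.

- If the fixed occurrence of $v$ is an endpoint or a non-collider, then $v\notin S$. Replace $u\to v$ by $u\to x\gets v$.
- If $\omega$ continues as $u\to v\gets u$, replace this part by $u\to x\gets u$.
- Otherwise $P=\{p\}$, and $p\to v\to x$ shows that $p\neq x$. If $p$ is adjacent to $x$, then $p\to x$ by acyclicity. Replace $u\to v\gets p$ by $u\to x\gets p$.

The only remaining possibility is that $P=\{p\}$ and $p$ is not adjacent to $x$. ∎

### B.3 Proof of Lemma 12

If $|Z|>k$, then $|L|>k$ by (1). Assume that $|Z|\le k$, and call a lost test *short* if its length is at most $8k+2$.

Enumerate the $n^{O(k)}$ walks of length at most $8k+2$ in $G^+$ that have distinct endpoints. For each walk, use (F3) to list up to $k+1$ separators in $G$ of its endpoints that contain all its colliders and none of its non-colliders. Each separator found gives a short lost test. If more than $k$ distinct tests appear, we conclude that $|L|>k$. Otherwise we have found all short lost tests, and there are at most $k$ of them.

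In the latter case, every lost test is short. Suppose not, and choose a lost test of least length among those that are not short. Let $\omega$ be a shortest active walk for it. Lemma 9(2) gives
$$4(|J(\omega)|+k)+2>8k+2,$$
so $|J(\omega)|>k$. Lemma 9(1) then gives more than $k$ distinct lost tests of smaller length. By the choice of the test, all of them are short, which is a contradiction. ∎
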